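# Volume and sampling for p-regularized subproblems with a fixed number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region and p-regularized subproblems can be minimized in polynomial time under a fixed number of quadratic constraints. We show that they can also be integrated and sampled in polynomial time. Consider a subset of the ball of radius $2^L$ in $\mathbb R^n$ defined by $m$ quadratic inequalities, convex or not, with $L$-bit rational coefficients. We compute its volume deterministically, to relative error $2^{-N}$, in $(n+m)^{O(m)}(L+N)^{O(1)}$ bit operations. Under the Exponential Time Hypothesis the exponent $O(m)$ cannot be replaced by $o(m)$. For each fixed rational $p>2$, and a feasible set of positive volume, the same time suffices to compute the log-partition function of the constrained p-regularized subproblem and to sample its Gibbs distribution, both to error $2^{-N}$. The temperature enters only through its bit length. The proof expresses the volume, up to a controlled error, as an integral over imaginary Lagrange multipliers, and evaluates that integral by following a linear differential equation. A Schwarz lemma from Hodge theory shows that, for fixed $m$, the continuation loses only polynomially many bits.

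**Keywords:** weighted regularization; trust-region subproblem; CDT problem; quadratic map; volume computation; Gibbs distribution

**AMS Subject Classification:** 90C26; 90C20; 68Q25; 14P10

## 1. Introduction

Second-order methods for nonlinear programming obtain each step from a quadratic model, which is kept under control by a trust region or by a regularization term. With constraints, the step solves a problem of the form

$$
(p\text{-RSQ}_m)\qquad
\begin{aligned}
\min\quad& g(x)=\tfrac12x^{\mathrm T}Hx+c^{\mathrm T}x+\frac{\sigma}{p}\|x\|^p\\
\text{s.t.}\quad& x\in\mathcal F=\{x\in\mathbb R^n: q_j(x)\le0,\ j=1,\dots,m\},
\end{aligned}
$$

where $p>2$, $\sigma>0$, $m\ge1$, and the $q_j$ are arbitrary polynomials of degree at most two. We also allow $\sigma=0$ when $q_1(x)=\|x\|^2-\Delta$. The model then includes the trust region subproblem and the Celis–Dennis–Tapia (CDT) problem [4].

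Hsia, Sheu and Yuan [11] characterized the global and the local non-global minimizers of $g$. For $p=4$ they solved the problem in polynomial time under a fixed number of linear constraints, and they proposed an ellipsoid constraint as the next case. Polynomial algorithms for the CDT problem appear in [2,18]. A general explanation for such results is that the problem depends on $x$ through only a few quadratic functions. Barvinok [1] used this structure to decide feasibility in polynomial time, and Grigoriev and Pasechnik [9] obtained an exponent linear in the number of quadratics.

These algorithms find a best point. They do not tell how much of the feasible set is nearly optimal, or how to draw a typical nearly optimal point. Such questions concern the volumes of the level sets $\{x\in\mathcal F:g(x)\le t\}$, and the partition function and Gibbs distribution at inverse temperature $\beta>0$:

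$$
Z(\beta)=\int_{\mathcal F}e^{-\beta g(x)}\,dx,\qquad
\pi_\beta(dx)=Z(\beta)^{-1}e^{-\beta g(x)}\mathbf 1_{\mathcal F}(x)\,dx. \tag{1}
$$

In the literature, volumes of convex bodies are approximated to relative error $\epsilon$ by random walks, in time polynomial in $1/\epsilon$ [6]. Extensions to nonconvex sampling assume an isoperimetric inequality [22]. Here $\mathcal F$ may be disconnected, and even without constraints $g$ may have two wells [11]. For one quadratic form on the sphere, Ge et al. [7] sample in time polynomial in the spread of its eigenvalues, hence in $\beta$. De, Diakonikolas and Servedio [5] approximate Gaussian probabilities defined by several quadratics. Their exponent of $n$ does not depend on $m$, but their error is additive and their time bound is not polynomial in $1/\epsilon$.

We show that integration over few quadratics obeys the same type of complexity bound as feasibility. Let $Q=(q_1,\dots,q_m):\mathbb R^n\to\mathbb R^m$ have components of degree at most two. Let $f_1,\dots,f_m$ be polynomials on $\mathbb R^m$ of degree at most $d$, where $d\ge1$, and let $\Sigma\subseteq\{-1,0,1\}^m$. Put

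$$
S=\{x\in\mathbb R^n:\ (\operatorname{sign}f_1(Q(x)),\dots,\operatorname{sign}f_m(Q(x)))\in\Sigma\}. \tag{2}
$$

All coefficients are rational with at most $L$ bits. The main results, with comments, are as follows.

**Theorem 1.1** *Suppose that the set (2) lies in the ball $\|x\|\le2^L$. A deterministic algorithm computes a rational number $\widetilde V$ with $|\widetilde V-\operatorname{vol}S|\le2^{-N}\operatorname{vol}S$ in*

$$
(n+m+d)^{O(m)}(L+N)^{O(1)} \tag{3}
$$

*bit operations. In particular, it decides whether $\operatorname{vol}S=0$.*

No convexity, connectedness or constraint qualification is assumed. To our knowledge, a bound polynomial in $n$, $L$ and $N$ was not known even for the intersection of two ellipsoids. The theorem also covers bounded level sets of the regularized total least squares objective discussed in [11], which is a rational function of two quadratics. With $Q$ the identity, it gives time $(n+d)^{O(n)}(L+N)^{O(1)}$ for a subset of the same ball defined by at most $n$ polynomials of degree $d$. Proposition 4.1 shows that the exponent $O(m)$ is optimal under the Exponential Time Hypothesis.

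**Theorem 1.2** *Let $U(u)$ and $G(z,u)$, with $u=(u_1,\dots,u_k)$, be polynomials of degree at most $d$ whose coefficients lie in $\mathbb Q(\mathrm i)$ and have at most $L$ bits. Assume that*

$$
G(0,u)>0,\qquad |G(z,u)|\ge2^{-L}\qquad\text{for all }(z,u)\in[0,1]^{k+1}.
$$

*Let $G^{-1/2}$ be the continuous branch that is positive at $z=0$. Then*

$$
\int_{[0,1]^k}U(u)\,G(1,u)^{-1/2}\,du \tag{4}
$$

*can be computed to absolute error $2^{-N}$ in $(d+k)^{O(k)}(L+N)^{O(1)}$ bit operations.*

Theorem 1.2 is the main step in the proof of Theorem 1.1. Differential equations have been used to compute volumes by Lairez, Mezzarobba and Safey El Din [13], and Fisher–Bingham integrals by Nakayama et al. [15]. We deform the integrand to a Fermat polynomial, as Sertöz [20] does for periods and as Lauder [14] does with diagonal equations over finite fields. Continuation of a *fixed* differential equation is known to be fast in the number of digits [10]. The new ingredient is a bound on the loss of precision that is uniform in the input (Theorem 3.4).

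**Theorem 1.3** *Fix a rational $p>2$. Let $\beta$ and the data of $(p\text{-RSQ}_m)$ be rational with at most $L$ bits. In $(n+m)^{O(m)}(L+N)^{O(1)}$ bit operations one can decide whether $\operatorname{vol}\mathcal F>0$ and, if so, compute $\log Z(\beta)$ and $\operatorname{ess\,inf}_{\mathcal F}g$ to absolute error $2^{-N}$.*

If $\mathcal F$ is the closure of its interior, the essential infimum is the optimal value. This covers ellipsoid and linear constraints with a Slater point. The optimal value alone is also accessible by the methods of [9], so the main content of the theorem is the partition function.

**Theorem 1.4** *Let $\pi$ be the uniform distribution on $S$ in Theorem 1.1, or the distribution $\pi_\beta$ in Theorem 1.3, where $S$ or $\mathcal F$ has positive volume. Within the corresponding time bound, a randomized algorithm outputs a cube with rational vertices such that a uniform point of this cube has a law within total variation distance $2^{-N}$ of $\pi$.*

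Thus separated wells receive their correct weights, up to the stated error, however high the barriers between them are.

Section 2 reduces volumes to integrals of the form (4). Section 3 evaluates these integrals, and Section 4 treats $(p\text{-RSQ}_m)$.

**Notation** We write $\mathrm i=\sqrt{-1}$. The symbol $\mathrm{poly}$ denotes a quantity bounded by (3). In the proof of Theorem 1.2 it denotes one bounded by $(d+k)^{O(k)}(L+N)^{O(1)}$. The implied constants are absolute, except that they may depend on $p$ in Section 4. Replacing $L$ or $N$ by $\mathrm{poly}$ a bounded number of times preserves these bounds.

## 2. Characterization of the volume by a dual integral

We begin with an integral formula and a lower bound for nonzero volumes.

**Lemma 2.1** *Let $\widehat A=\begin{bmatrix}A&b\\ b^{\mathrm T}&\gamma\end{bmatrix}$ be complex symmetric of order $n+1$, with $\operatorname{Re}\widehat A\succ0$. For $s>n/2$,*

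$$
\int_{\mathbb R^n}(x^{\mathrm T}Ax+2b^{\mathrm T}x+\gamma)^{-s}dx
=\pi^{n/2}\frac{\Gamma(s-n/2)}{\Gamma(s)}(\det A)^{-1/2}\Big(\frac{\det\widehat A}{\det A}\Big)^{n/2-s}, \tag{5}
$$

*where all powers are continued from real positive definite $\widehat A$.*

*Proof* For real $\widehat A$, complete the square and use polar coordinates. For real symmetric $X\succ0$ and $B$, simultaneous diagonalization gives

$$
|\det(X+\mathrm iB)|\ge\det X. \tag{6}
$$

Hence both sides of (5) are holomorphic on the convex domain $\operatorname{Re}\widehat A\succ0$. They agree at its real points, and therefore everywhere. ∎

**Lemma 2.2** *If the set (2), bounded or not, has positive volume, then it contains a ball of radius $2^{-\mathrm{poly}}$ whose centre has norm at most $2^{\mathrm{poly}}$.*

*Proof* We use the following consequence of [9, Theorem 1.2]. Let $Q$ be a quadratic map from $\mathbb R^n$ to $\mathbb R^m$ and let $f$ have degree $d$, both with $L$-bit integer coefficients. Then every connected component of $\{f\circ Q=0\}$ contains a point with a real univariate representation of degree $(n+d)^{O(m)}$ and bit size $L(n+d)^{O(m)}$. The norm of such a point is at most $2^{\mathrm{poly}}$.

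Let $f$ be the product of those $f_j$ for which $f_j\circ Q\not\equiv0$. Since $S$ has positive volume, it meets $\{f\circ Q\ne0\}$, and so it contains a whole connected component of that set. Clear denominators and apply the cited result to the equation $wf(Q(x))=1$ over the quadratic map $(Q(x),w)$. We obtain a point $x$ of that component with $\|x\|\le2^{\mathrm{poly}}$ and $|f(Q(x))|\ge2^{-\mathrm{poly}}$. Within distance one of $x$, the gradient of $f\circ Q$ has norm at most $2^{\mathrm{poly}}$. This gives the ball. ∎

Now let $S$ be as in Theorem 1.1 and put $R=2^L+1$. Rescaling the components of $Q$ and clearing denominators makes all coefficients integers. We append the component $\|x\|^2$ and the constraint $\|x\|^2<R^2$, and renumber. Since $\mathbf 1_{f=0}=1-\mathbf 1_{f>0}-\mathbf 1_{-f>0}$, the indicator of $S$ is a signed sum of $2^{O(m)}$ indicators of sets of the form

$$
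S_0=\{x:f_j(Q(x))>0,\ j=1,\dots,m\},\qquad q_1(x)=\|x\|^2,\quad f_1(y)=R^2-y_1. \tag{7}
$$

**Theorem 2.3** *For the set (7) one can construct, in time $\mathrm{poly}$, an integral $I$ of the form (4) and a positive constant $C\le2^{\mathrm{poly}}$ such that $|\operatorname{vol}S_0-CI|\le2^{-N}$. The integral has $k=3m$ variables and degree $(n+m+d)^{O(1)}$. It satisfies the hypotheses of Theorem 1.2 with $L$ replaced by $\mathrm{poly}$. The constant $C$ is a rational multiple of a power of $\sqrt\pi$.*

*Proof* Choose an integer $Y$ such that $\|Q(x)\|_\infty\le Y-1$ for $\|x\|\le R$, and put $\mathcal Y=[-Y,Y]^m$. Choose an integer $V$ such that all $|f_j|\le V-1$ on $\mathcal Y$. Both can be taken at most $2^{\mathrm{poly}}$. We shall choose parameters $\eta$, $\delta$ and $W$, in this order.

*Step 1: smoothing the constraints.* For $0<\eta<1/2$ let

$$
h(u)=\frac1\pi\int_\eta^V\frac{\eta^2\,dv}{\eta^4+(u-v)^2},\qquad
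\psi(y)=\mathbf 1_{\mathcal Y}(y)\,(1+y_1)^{n+1}\prod_{j=1}^mh(f_j(y)).
$$

Then $0\le h\le1$ and $|h'|\le\eta^{-2}$. Also $h\le\eta$ on $(-\infty,0]$, and $h\ge1-\eta$ on $[2\eta,V-1]$.

A nonzero integer polynomial $f$ of degree at most $e$ satisfies

$$
\operatorname{vol}\{x\in[-Y,Y]^n:|f(x)|<\theta^e\}\le2e\theta(2Y)^{n-1},\qquad0<\theta\le1. \tag{8}
$$

Indeed, let $f$ have degree $e_n$ in $x_n$. If its leading coefficient has modulus at least $\theta^{e-e_n}$, and $x_n$ is at distance at least $\theta$ from all roots, then $|f|\ge\theta^e$. Induction on $n$, applied to the leading coefficient, proves (8).

The condition $Q(x)\in\mathcal Y$ implies $x\in[-Y,Y]^n$. Within this cube, the set $\{0<f_j\circ Q<2\eta\}$ is empty if $f_j\circ Q\equiv0$, and is otherwise bounded by (8). Therefore

$$
I_0=\int_{\mathbb R^n}\frac{\psi(Q(x))}{(1+\|x\|^2)^{n+1}}\,dx
\quad\text{satisfies}\quad
|I_0-\operatorname{vol}S_0|\le m(2Y)^n\big(\eta+4d(2\eta)^{1/(2d)}\big). \tag{9}
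$$

*Step 2: introducing multipliers.* Put $s=n+m+1$ and

$$
\mathcal L(x,t,y)=1+\|x\|^2+\delta^2\|t\|^2+2\mathrm i\,t^{\mathrm T}(Q(x)-y),\qquad t,y\in\mathbb R^m.
$$

By (5), the integral of $\mathcal L^{-s}$ over $t$ is a constant multiple of
$(1+\|x\|^2+\|Q(x)-y\|^2/\delta^2)^{m/2-s}$. A second use of (5) gives its total mass in $y$. With $C_0=(n+m)!/(\pi^mn!)$ we get

$$
C_0\int_{\mathbb R^m}\mathcal L^{-s}\,dt=\frac{K_x(y)}{(1+\|x\|^2)^{n+1}}. \tag{10}
$$

Here $K_x$ is the density of $Q(x)+\delta\sqrt{1+\|x\|^2}\,\xi$, and $\xi$ has density proportional to $(1+\|\xi\|^2)^{m/2-s}$. In particular, $\mathbb E\|\xi\|^2=m/(2n)$.

Let $\Lambda\ge2(1+Y)^{n+1}\eta^{-2}$ be a Lipschitz constant of $\psi$ on $\mathcal Y$. We may take $\Lambda\le2^{\mathrm{poly}}\eta^{-2}$. For all $x\in\mathbb R^n$ and $w\in\mathbb R^m$,

$$
|\psi(Q(x)+w)-\psi(Q(x))|\le\Lambda\|w\|+(1+Y)^{n+1}\eta. \tag{11}
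$$

This is immediate unless $\|w\|<1$ and exactly one of the two points lies in $\mathcal Y$. In that case $\|Q(x)\|_\infty>Y-1$, so $\|x\|>R$. The factor $h\circ f_1$ is then at most $\eta+\eta^{-2}\|w\|$ at both points, and (11) follows.

We have $\int(1+\|x\|^2)^{-n}dx\le\pi^n$ and

$$
|\mathcal L|^{-s}\le(1+\|x\|^2)^{-n}(1+\delta^2\|t\|^2)^{-m-1}. \tag{12}
$$

So $I_1=C_0\iiint\psi(y)\mathcal L^{-s}\,dx\,dt\,dy$ converges absolutely. By (10) and (11),

$$
|I_1-I_0|\le\pi^n\big(\Lambda\delta\sqrt m+(1+Y)^{n+1}\eta\big). \tag{13}
$$

By (12), restricting $t$ to $[-W,W]^m$, with $W\ge1$, changes $I_1$ by at most $2^{\mathrm{poly}}\delta^{-2m-2}/W$. We can thus choose powers of two $\eta^{-1},\delta^{-1},W\le2^{\mathrm{poly}}$ for which this error and those in (9) and (13) add up to at most $2^{-N}$.

*Step 3: eliminating $x$.* Replace $2\mathrm i$ by $2\mathrm iz$ in $\mathcal L$. Let $A_z$ and $\widehat A_z$ be the matrices of the resulting quadratic in $x$. For real $z$ we have $\operatorname{Re}\widehat A_z\succeq I$, so both determinants have modulus at least one by (6). With $a=2s-n$, define

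$$
U=(1+y_1)^{n+1}(\det A_1)^a,\qquad
G=(\det A_z)^{a+1}(\det\widehat A_z)^a\prod_{j=1}^m\big(\eta^4+(f_j(y)-v_j)^2\big)^2.
$$

Then $G>0$ at $z=0$, and $|G|\ge\eta^{8m}$ for real arguments. By (5) and the definition of $h$, the truncated integral $I_1$ is an explicit constant times the integral of $UG^{-1/2}|_{z=1}$ over

$$
(y,t,v)\in\mathcal Y\times[-W,W]^m\times[\eta,V]^m.
$$

The branch is the one continued from $z=0$. An affine change of variables maps this box to the unit cube. The polynomials have $O(m)$ variables and degree $(n+m+d)^{O(1)}$, so they can be expanded by interpolation in time $\mathrm{poly}$. ∎

**Remark 1** The quotient $\det\widehat A_1/\det A_1$ is the stationary value of $\mathcal L$ in $x$. It is thus a Lagrangian dual function evaluated at imaginary multipliers. Fourier inversion for quadratic forms is classical [12]. The version above is arranged so that $L$ and $N$ affect only the bit size of the coefficients, and not the degree.

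## 3. Evaluation of the dual integral

The integrand in (4) may have complex singularities exponentially close to the cube, so a uniform quadrature grid is too expensive. We use a differential equation in one parameter instead.

We first pass to a sphere. Split the cube into $k!$ simplices with vertices in $\{0,1\}^k$, and put $r=2k+2$. If $x$ is uniform on the unit sphere $\mathbb S\subset\mathbb R^r$, then $(x_1^2+x_2^2,\dots,x_{r-1}^2+x_r^2)$ is uniform on the standard simplex. Substitute these barycentric coordinates and homogenize with powers of $\|x\|^2$. It then suffices to compute

$$
\int_{\mathbb S}U\,G_1^{-1/2},\qquad \deg G_z=D:=4d+2r,\quad\deg U=D/2-r,
$$

where $U$ and $G_z$ are now forms in $x$. On $\mathbb S$ we still have $G_0>0$ and $|G_z|\ge2^{-L}$ for $z\in[0,1]$.

Next we join $G_z$ to the Fermat form $F=x_1^D+\dots+x_r^D$, which satisfies $r^{-D}\le F\le1$ on $\mathbb S$. There is $z_*\ge2^{-\mathrm{poly}}$ such that $\operatorname{Re}G_z\ge0$ on $\mathbb S$ for $z\in[0,z_*]$. For an integer $\lambda\ge2^{L+1}/z_*$ put

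$$
P_z=F+\lambda zG_z.
$$

Considering $z\le z_*$ and $z\ge z_*$ separately, we see that $|P_z|\ge r^{-D}$ on $[0,1]\times\mathbb S$, and that $1+F/(\lambda zG_z)$ has positive real part for $0<z\le1$. Hence the branches continued from $z=0$ satisfy

$$
\lambda^{1/2}P_1^{-1/2}=G_1^{-1/2}\big(1+F/(\lambda G_1)\big)^{-1/2},
$$

with the principal branch in the last factor. Taking $\lambda=2^{\mathrm{poly}}$ large enough, we are left with computing $\int_{\mathbb S}UP_1^{-1/2}$ to $\mathrm{poly}$ bits.

Put $e_\ell=(\ell-\tfrac12)D-r$ for $\ell\ge1$. For a form $A$ of degree $e_\ell$, define

$$
\langle A\rangle_z=\Gamma(\ell-\tfrac12)\int_{\mathbb S}A\,P_z^{1/2-\ell}.
$$

Let $\mathcal B$ be the set of $\alpha\in\{0,\dots,D-2\}^r$ such that $|\alpha|=e_\ell$ for some $\ell$. Necessarily $\ell\le r$. Put $v(z)=(\langle x^\alpha\rangle_z)_{\alpha\in\mathcal B}$. By the lower bound on $|P_z|$, this vector is holomorphic, with norm at most $2^{\mathrm{poly}}$, in a complex neighbourhood of $[0,1]$ of width $2^{-\mathrm{poly}}$. Every exponent of degree $e_1=\deg U$ lies in $\mathcal B$, so it suffices to compute $v(1)$. Polar coordinates give the initial values

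$$
v_\alpha(0)=D\int_{\mathbb R^r}x^\alpha e^{-F}dx
=D\prod_{i=1}^r\frac{1+(-1)^{\alpha_i}}{D}\,\Gamma\Big(\frac{\alpha_i+1}{D}\Big). \tag{14}
$$

The next lemma is the Griffiths–Dwork reduction [8] in our setting.

**Lemma 3.1** *In time $\mathrm{poly}$ one can compute a polynomial $\chi(z)$ with $\chi(0)=1$, and a matrix $M(z)$ for which $\chi M$ is polynomial, such that $v'=Mv$.*

*Proof* For forms $A$ and $B$ of degrees $e_\ell$ and $e_\ell+1$ we have

$$
\frac{d}{dz}\langle A\rangle_z=-\langle A\,\partial_zP_z\rangle_z,\qquad
\langle B\,\partial_iP_z\rangle_z=\langle\partial_iB\rangle_z. \tag{15}
$$

The first identity is differentiation under the integral. For the second, consider the vector field whose only nonzero component is $BP_z^{1/2-\ell}$, in position $i$. It is homogeneous of degree $1-r$, so its flux through a sphere does not depend on the radius. Its divergence therefore integrates to zero over $\mathbb S$.

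Define a linear map $E_\ell(z)$ on the forms of degree $e_\ell$. It fixes $x^\alpha$ if $\alpha\in\mathcal B$. Otherwise it sends $x^\alpha$ to $D^{-1}x^\alpha x_i^{1-D}\partial_iP_z$, where $i$ is the first index with $\alpha_i\ge D-1$. Then $E_\ell(0)=I$. Put

$$
\chi=\prod_{\ell=1}^{r+1}\det E_\ell .
$$

If $\chi(z)\ne0$ and $\ell\le r+1$, inverting $E_\ell(z)$ writes any form of degree $e_\ell$ as

$$
\sum_{\alpha\in\mathcal B}c_\alpha x^\alpha+\sum_iB_i\,\partial_iP_z. \tag{16}
$$

By (15), the second sum may be replaced by $\sum_i\partial_iB_i$, which has degree $e_{\ell-1}$. Starting from $-x^\alpha\partial_zP_z$ and descending to $\ell=1$, we obtain row $\alpha$ of $M$. Each $E_\ell$ is inverted at most once in the descent, so $\chi M$ is polynomial. All matrices have order $D^{O(r)}$, and the computation is linear algebra with univariate polynomials of size $\mathrm{poly}$. ∎

The entries of $M$ can be exponentially large. Gronwall's inequality therefore gives only a doubly exponential bound on the amplification of errors. To do better, we show that the same system governs a family of cohomology classes.

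For $\chi(z)\ne0$, consider the hypersurface

$$
X_z=\{\Phi_z=0\}\subset\mathbb{CP}^r,\qquad\Phi_z=x_0^D+P_z(x_1,\dots,x_r).
$$

It is smooth, because by (16) every form of degree $e_{r+1}$ lies in the ideal generated by the $\partial_iP_z$. Let $\Omega=\sum_{i=0}^r(-1)^ix_i\,dx_0\wedge\dots\widehat{dx_i}\dots\wedge dx_r$. For $A$ of degree $e_\ell$, define the residue class

$$
[A]_z=(\ell-1)!\,\operatorname{Res}\frac{A\,x_0^{D/2-1}\,\Omega}{\Phi_z^{\ell}}\in H^{r-1}_{\mathrm{prim}}(X_z,\mathbb C).
$$

Write $\omega_\alpha(z)=[x^\alpha]_z$ and $a\cdot b=\int_{X_z}a\wedge b$. We use three classical facts.

**(H1)** The spaces $H^{r-1}_{\mathrm{prim}}(X_z)$ form a polarized variation of Hodge structure of weight $r-1$ and rank at most $D^r$. The pairing $a\cdot b$ is flat for the Gauss–Manin connection $\nabla$. The Hodge norm $\|a\|_z$ is the least $L^2$ norm of a closed form representing $a$, in the Fubini–Study metric. In particular $|a\cdot b|\le\|a\|_z\|b\|_z$. See [8,19].

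**(H2)** A residue is represented by $(2\pi\mathrm i)^{-1}$ times the integral over small circles normal to $X_z$. The relations (15) hold for the classes $[A]_z$, with $\nabla$ in place of $d/dz$ [8]. Consequently the column $\omega=(\omega_\alpha)_{\alpha\in\mathcal B}$ satisfies $\nabla\omega=M\omega$, with the same matrix $M$.

**(H3)** Let $\alpha'_i=D-2-\alpha_i$. The Carlson–Griffiths cup product formula [3], applied to the Fermat hypersurface $X_0$, gives $|\omega_\alpha(0)\cdot\omega_{\alpha'}(0)|=(2\pi)^{r-1}D^{-r}$.

We also need the Schwarz lemma for Hodge structures [17,19,21]. We recall its proof in order to record the dependence on the rank.

**Lemma 3.2** *Let $\gamma$ be a flat section of a polarized variation of Hodge structure on the unit disc, of rank $\rho$ and with Hodge types $(j,w-j)$, $0\le j\le w$. Then $\|\gamma\|_z\le e^{2w\sqrt\rho}\|\gamma\|_0$ for $|z|\le1/2$.*

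*Proof* Let $\theta$ be the Higgs field in the direction $\partial_z$, with the Hilbert–Schmidt norm. The standard connection and curvature identities [17,21] give

$$
\big|\partial_z\log\|\gamma\|^2\big|\le2\|\theta\|,\qquad
\partial_z\partial_{\bar z}\log\|\theta\|^2\ge\frac{\|[\theta,\theta^*]\|^2}{\|\theta\|^2}\quad\text{where }\theta\ne0.
$$

Let $\Theta$ act as multiplication by $j$ on type $(j,w-j)$. Since $[\Theta,\theta]=-\theta$,

$$
\|\theta\|^2=\big|\operatorname{tr}(\Theta[\theta,\theta^*])\big|\le w\sqrt\rho\,\|[\theta,\theta^*]\|.
$$

Thus $\partial_z\partial_{\bar z}\log\|\theta\|^2\ge\|\theta\|^2/(w^2\rho)$. Ahlfors' lemma yields $\|\theta\|\le w\sqrt{2\rho}/(1-|z|^2)$. Integrating the first inequality along a radius completes the proof. ∎

**Lemma 3.3** *For every $\alpha\in\mathcal B$ and every $z\in\mathbb C$ with $\chi(z)\neq0$,*

$$
\|\omega_\alpha(z)\|_z\le(2+|z|)^{\mathrm{poly}}\,|\chi(z)|^{-2r}.
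$$

*Proof* Let $\nu$ be the minimum norm of the gradient of $\Phi_z$ on the unit sphere of $\mathbb C^{r+1}$. Each point of this sphere has a coordinate $x_j$ of modulus at least $(r+1)^{-1/2}$. If $j=0$, use $\partial_0\Phi_z=Dx_0^{D-1}$. If $j\ge1$, use (16) to write $x_j^{e_{r+1}}=\sum_iB_i\partial_iP_z$, and bound the $B_i$ by Cramer's rule. Since also $|\chi(z)|\le(2+|z|)^{\mathrm{poly}}$, both cases give

$$
\nu^{-1}\le(2+|z|)^{\mathrm{poly}}/|\chi(z)|. \tag{17}
$$

Let $b\ge\max\{1,\nu\}$ bound the Hessian of $\Phi_z$ on the ball of radius two. We may take $b\le(2+|z|)^{\mathrm{poly}}$. For a unit vector $x$ with $\Phi_z(x)=0$, let $\mathbf n(x)$ be the normalized conjugate gradient of $\Phi_z$. Taylor's formula gives

$$
|\Phi_z(x+w\mathbf n(x))|\ge|w|\nu/2\qquad\text{for }w\in\mathbb C,\ |w|\le\nu/b.
$$

The circles $|w|=\nu/b$ descend to a circle bundle over $X_z$. They can be shrunk to small normal circles without meeting $X_z$. By (H2), integration over them gives a closed form that represents $\omega_\alpha(z)$.

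On these circles $|\Phi_z|\ge\nu^2/(2b)$. The differential of $\mathbf n$ has norm at most $b/\nu$, so that of $(x,w)\mapsto x+w\mathbf n(x)$ has norm at most three. The projection of the unit sphere onto $\mathbb{CP}^r$ is a Riemannian submersion. The representative therefore has pointwise norm at most $2^{\mathrm{poly}}(2b/\nu^2)^\ell$, where $\ell\le r$. The volume of $X_z$ is $D\pi^{r-1}/(r-1)!$. Now apply (H1) and (17). ∎

The following stability bound is the main result of this section.

**Theorem 3.4** *Let $|z_0|\le2$ and $0<\varrho\le1$, and suppose that $\chi$ has no zero in $|z-z_0|<\varrho$. The solution of $T'=MT$, $T(z_0)=I$, satisfies*

$$
\|T(z)\|\le(2/\varrho)^{\mathrm{poly}}\qquad\text{for }|z-z_0|\le\varrho/2.
$$

*Proof* Let $J(z)$ be the matrix of pairings of the classes $\omega_\alpha(z)$. By (H1) and (H2), it is single-valued and holomorphic on $\{\chi\ne0\}$, and $J'=MJ+JM^{\mathrm T}$.

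We first bound $J^{-1}$. Multiplying $x_i$ by a $D$th root of unity $\varepsilon$ is an automorphism of $X_0$, and it multiplies $\omega_\alpha(0)$ by $\varepsilon^{\alpha_i+1}$. Hence row $\alpha$ of $J(0)$ vanishes outside column $\alpha'$. The map $\alpha\mapsto\alpha'$ permutes $\mathcal B$, since $|\alpha|=e_\ell$ implies $|\alpha'|=e_{r+1-\ell}$. By (H3),

$$
|\det J(0)|\ge D^{-r|\mathcal B|}\ge2^{-\mathrm{poly}}.
$$

As $(\det J)'=2(\operatorname{tr}M)\det J$, the determinant has no zero on $\{\chi\ne0\}$. By Lemma 3.3, the function $\chi^{4r|\mathcal B|}\det J$ is bounded in modulus by $(2+|z|)^{\mathrm{poly}}$. Its singularities are therefore removable, and it is a polynomial of degree $\mathrm{poly}$. Its zeros are among the roots $\zeta$ of $\chi$. Consequently

$$
\det J(z)=\det J(0)\prod_\zeta(1-z/\zeta)^{k_\zeta},\qquad k_\zeta\in\mathbb Z,\quad\sum_\zeta|k_\zeta|\le\mathrm{poly}. \tag{18}
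$$

Cauchy's root bound gives $2^{-\mathrm{poly}}\le|\zeta|\le2^{\mathrm{poly}}$. For $|z-z_0|\le\varrho/2$ we also have $|z-\zeta|\ge\varrho/2$. On this disc, $1/|\chi|$ and $1/|\det J|$ are thus at most $(2/\varrho)^{\mathrm{poly}}$. By Lemma 3.3 and Cramer's rule, the same bound holds for $\|\omega_\alpha(z)\|_z$ and $\|J(z)^{-1}\|$.

Now let $\gamma_\alpha$ be the flat section on $|z-z_0|<\varrho$ that equals $\omega_\alpha(z_0)$ at $z_0$. By Lemma 3.2, rescaled to this disc, $\|\gamma_\alpha\|_z\le(2/\varrho)^{\mathrm{poly}}$ for $|z-z_0|\le\varrho/2$. By (H2) we have $\omega(z)=T(z)\gamma$. Since the pairing is flat,

$$
T(z)=\big(\omega_\alpha(z)\cdot\gamma_{\tilde\alpha}\big)_{\alpha,\tilde\alpha\in\mathcal B}\;J(z_0)^{-1}.
$$

Both factors have norm at most $(2/\varrho)^{\mathrm{poly}}$. ∎

*Proof of Theorem 1.2* Apply the standard root separation bound to the product of $\chi$ and its conjugate polynomial. It gives $\eta=2^{-\mathrm{poly}}$ such that all roots of $\chi$ satisfy $|\zeta|\ge2\eta$, and all nonreal roots satisfy $|\operatorname{Im}\zeta|\ge2\eta$. The segment from $0$ to $1+\mathrm i\eta$ then stays at distance at least $\eta^2$ from the roots. Decrease $\eta$, keeping it of the form $2^{-\mathrm{poly}}$, so that this segment lies in the domain of $v$ and $v(1+\mathrm i\eta)$ approximates $v(1)$ to the required accuracy. Cauchy's estimate for $v'$ permits this.

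Approximate the roots of $\chi$, and bisect the segment repeatedly. Accept a piece of length $l\le1/4$ only if no root lies within $4l$ of its initial point. Bisect it further only if some root lies within $8l$ of that point. At each depth, every root causes $O(1)$ bisections, and the depth is $O(\log(1/\eta))$. We obtain $\mathrm{poly}$ pieces $[z_j,z_{j+1}]$, each of length at least $2^{-\mathrm{poly}}$.

Let $T_j'=MT_j$ with $T_j(z_j)=I$. Theorem 3.4, with $\varrho=4|z_{j+1}-z_j|$, bounds $T_j$ by $2^{\mathrm{poly}}$ on the disc of radius $2|z_{j+1}-z_j|$ about $z_j$. Its Taylor polynomial of order $K$ therefore approximates $T_j(z_{j+1})$ within $2^{\mathrm{poly}-K}$. The Taylor coefficients can be computed exactly from

$$
T_j^{(i)}(z_j)=M_i(z_j),\qquad M_0=I,\quad M_{i+1}=M_i'+M_iM.
$$

For $i\le K=\mathrm{poly}$, the polynomial matrices $\chi^iM_i$ have degree and bit size $\mathrm{poly}$.

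Finally, $v(1+\mathrm i\eta)$ is the ordered product of the matrices $T_j(z_{j+1})$, applied to $v(0)$. There are $\mathrm{poly}$ factors, each of norm at most $2^{\mathrm{poly}}$, so all errors are amplified by at most $2^{\mathrm{poly}}$. The Gamma values in (14) are computable in polynomial time. Taking $K$ and the working precision to be $\mathrm{poly}$ finishes the proof. ∎

*Proof of Theorem 1.1* Theorems 2.3 and 1.2 compute $\operatorname{vol}S$ to absolute error $2^{-N}$ within the time (3). By Lemma 2.2, the volume is either zero or at least $2^{-\mathrm{poly}}$. Replacing $N$ by $N+\mathrm{poly}$ distinguishes these cases and gives the relative error. ∎

**Remark 2** The algorithm computes no cohomology. It uses linear algebra, univariate root finding and Taylor series. Hodge theory serves only to bound the precision that these operations require.

## 4. Application to the p-regularized subproblem with quadratic constraints

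We first record a simple reduction, which shows that the exponent must grow with $m$.

**Proposition 4.1** *Assume the Exponential Time Hypothesis. No algorithm decides in time $(n+m)^{o(m)}L^{O(1)}$ whether a subset of the ball $\|x\|\le 2^L$, defined by $m$ quadratic inequalities, has positive volume.*

*Proof* The $k$-SUM problem asks whether a set of $n_0$ integers, each with $O(k\log n_0)$ bits, has $k$ elements with sum zero. Under the hypothesis it cannot be solved in time $n_0^{o(k)}$ [16]. Let $A$ be the diagonal matrix of these integers, let $b\ge1$ bound their moduli, and put $\epsilon=1/(1000k^2b^2)$. For $x_j\in\mathbb R^{n_0}$ and $y_j\in\mathbb R$, $j=1,\dots,k$, impose

$$
\big|\|x_j\|^2-1\big|<\epsilon,\qquad|x_j^{\mathrm T}Ax_j-y_j|<\epsilon,\qquad x_j^{\mathrm T}A^2x_j-y_j^2<\epsilon,
$$

together with $y_{j+1}-y_j>1/2$ for $j<k$, and $|\sum_jy_j|<1/2$. These $6k+1$ inequalities define an open set, on which $\|x_j\|^2<2$ and $|y_j|\le2b+1$. A solution of $k$-SUM gives a point of this set.

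Conversely, at any of its points $\|(A-y_jI)x_j\|^2<\epsilon(1+|y_j|)^2$. So each $y_j$ lies within $1/(4k)$ of a diagonal entry of $A$. These entries are distinct and have sum zero. ∎

### 4.1 *The partition function*

Write $p=p_1/p_2$ with positive integers $p_1,p_2$. For $a\ge0$,

$$
a\|x\|^p\le b\iff b\ge0\ \text{ and }\ a^{2p_2}(\|x\|^2)^{p_1}\le b^{2p_2}, \tag{19}
$$

and the reverse inequality has a similar description. Thus the level sets $\mathcal F_t=\{x\in\mathcal F:g(x)\le t\}$ have the form (2), with $m+O(1)$ quadratics and bounded degree. By coercivity, or by the trust region if $\sigma=0$, the set $\mathcal F_t$ lies in the ball of radius $2^{\mathrm{poly}}(1+|t|)$. Also $g>-2^{\mathrm{poly}}$ on $\mathcal F$.

*Proof of Theorem 1.3* By Lemma 2.2, $\mathcal F$ has positive volume if and only if $\mathcal F_t$ does for a suitable $t=2^{\mathrm{poly}}$. Theorem 1.1 decides this. Suppose that the volume is positive. Bisection with the same test finds rationals $t_0<t_1$, with $\mathrm{poly}$ bits, such that

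$$
\operatorname{vol}\mathcal F_{t_0}=0<\operatorname{vol}\mathcal F_{t_1},\qquad t_1-t_0\le\min\{2^{-N},1/\beta\}.
$$

The essential infimum lies in $[t_0,t_1]$.

Put $u(x)=\beta(g(x)-t_0)$, which is positive almost everywhere on $\mathcal F$. Then

$$
\log Z(\beta)=-\beta t_0+\log\int_{\mathcal F}e^{-u}\,dx.
$$

The last integral is at least $e^{-1}\operatorname{vol}\mathcal F_{t_1}\ge2^{-\mathrm{poly}}$ by Lemma 2.2. It therefore suffices to compute it to absolute error $2^{-\mathrm{poly}}$. Since $\operatorname{vol}\{x\in\mathcal F:u\le j\}\le2^{\mathrm{poly}}j^n$ for $j\ge1$, we may restrict the integral to

$$
\mathcal K=\{x\in\mathcal F:0\le u(x)\le K\}
$$

for a suitable $K=\mathrm{poly}$.

On $[0,K]$, replace $e^{-u}$ by a Taylor polynomial of degree $\mathrm{poly}$. To keep this degree out of the parameter $d$ in (3), we use the identity

$$
\frac1{k!\,\epsilon^k}\sum_{j=0}^k\binom kj\frac{(-1)^j}{1+j\epsilon u}=\frac{u^k}{\prod_{j=1}^k(1+j\epsilon u)}.
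$$

Its right side differs from $u^k$ by at most $k^2\epsilon K^{k+1}$. With $\epsilon=2^{-\mathrm{poly}}$, we thus approximate $e^{-u}$ to the required accuracy by a linear combination of $\mathrm{poly}$ functions $1/(1+j\epsilon u)$. The coefficients have modulus at most $2^{\mathrm{poly}}$. Finally,

$$
\int_{\mathcal K}\frac{dx}{1+j\epsilon u(x)}
=\operatorname{vol}\{(x,w):x\in\mathcal K,\ w\ge0,\ w(1+j\epsilon u(x))\le1\}.
$$

By (19), this set has the form (2), with $m+O(1)$ quadratics and bounded degree. Theorem 1.1 computes its volume. ∎

### 4.2 *Sampling*

Fixing some coordinates of $x$ does not increase the number of quadratics. This allows the usual reduction from sampling to counting.

*Proof of Theorem 1.4* Let $\rho=\mathbf 1_S$ in the uniform case. In the Gibbs case let $\rho=e^{-u}\mathbf 1_{\mathcal K}$, with $K=\mathrm{poly}$ so large that $\pi_\beta(\mathcal K)\ge1-2^{-N-1}$. Rescale a cube containing the support to $[0,1]^n$. Then $0\le\rho\le1$ and $Z_0=\int\rho\ge2^{-\mathrm{poly}}$. On every line, $\rho$ has $\mathrm{poly}$ intervals of monotonicity, so its variation is at most $\mathrm{poly}$.

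For rationals $a_1,\dots,a_{j-1},b$ with $\mathrm{poly}$ bits, consider

$$
\int_{x_j\le b}\rho(a_1,\dots,a_{j-1},x_j,\dots,x_n)\,dx_j\cdots dx_n. \tag{20}
$$

This adds one linear constraint. By Theorem 1.1 and the preceding proof, (20) can be computed to absolute error $2^{-\mathrm{poly}}$ in time $\mathrm{poly}$.

Put $\tau=2^{-N}/(8n)$. Divide $[0,1]$ into cells of length $2^{-B}$. Let $\rho_j(x)$ be the value of $\rho$ after the first $j$ coordinates of $x$ have been rounded down to the grid. The variation bound gives $\|\rho_j-\rho_{j-1}\|_1\le\mathrm{poly}\cdot2^{-B}$. For a suitable $B=\mathrm{poly}$, all $\rho_j$ have mass at least $Z_0/2$, and consecutive normalized distributions $\pi_j\propto\rho_j$ are within total variation distance $\tau$.

The algorithm chooses the cells of $x_1,\dots,x_n$ in turn. At step $j$ it samples the conditional law under $\pi_{j-1}$ of the $j$th cell, given the earlier cells. The conditional distribution function is the ratio of (20) to its value at $b=1$.

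The histories for which this denominator is less than $\tau Z_0/2$ have $\pi_{j-1}$-probability at most $\tau$. On these histories any cell may be returned. On all others, the ratio can be computed to any accuracy $2^{-\mathrm{poly}}$. Binary search against a uniform random number with $\mathrm{poly}$ bits then selects a cell in $B$ evaluations. The result differs from exact inverse transform sampling only if the random number lies within the numerical error of one of the $2^B+1$ exact thresholds. We make the probability of this event at most $\tau$.

By induction, the law of the first $j$ cells is within $3j\tau$ of their law under $\pi_j$. The distribution $\pi_n$ is uniform within each grid cube, and it is within $n\tau$ of $\pi_0$. The total error is at most $4n\tau+2^{-N-1}=2^{-N}$. ∎

## 5. Conclusions

For rational data, a fixed rational $p$ and a fixed number of quadratic constraints, the polynomial solvability of regularized and trust region subproblems extends from minimization to integration. Volumes of level sets are computable in time polynomial in the dimension, the bit length of the data and the number of digits required. When the feasible set has positive volume, so are log-partition functions and Gibbs samples.

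We have not optimized the constants in the exponents, and we make no claim of practical efficiency. Our results concern full-dimensional volume, and they give only the total volume of a disconnected set. Whether the volume of a single connected component can be computed within the same bound is left open.
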